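# STATIONARY LEXICOGRAPHICALLY OPTIMAL BASES AND POLYMATROIDAL EXCHANGE MARKETS

Claude

*Autonomous unpublished manuscript*

## Abstract

Attach to every element $u$ of a finite set $E$ a polymatroid $(E,\rho_u)$ of total rank one. Call a nonzero vector $x\ge 0$ stationary if it is the lexicographically optimal base of $\sum_u x(u)\rho_u$ for a given weight vector. We prove that a stationary base exists and can be found in strongly polynomial time from rank oracles.

This follows from a theorem on Arrow–Debreu exchange markets. Each trader has gross-substitute demand and a unit cost that is the minimum of finitely many Cobb–Douglas functions. An oracle returns optimal budget shares and the prices at which they remain optimal. Suppose that each trader either switches at no more than $N$ price ratios or divides its budget into at most $N$ equal parts. Given any bound on the price ratios of some positive equilibrium, we find an exact equilibrium. The number of operations is polynomial in $N$ and in the numbers of goods and traders, and is independent of all other numerical data.

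The theorem extends the result of Garg and Végh from linear utilities to connected markets whose traders are given by arbitrary polymatroids, or by valuated matroids with a known bound on their values. We also show that a version of the stationary-base problem with unrestricted total ranks is at least as hard as solving simple stochastic games.

## 1. Introduction

S. Fujishige [9], generalizing a flow problem of N. Megiddo [14], studied the following problem. Given a polymatroid $(E,\rho)$ and a positive weight vector $w$, find the base $x$ whose ratios $x(e)/w(e)$, sorted increasingly, form the lexicographically largest sequence. We denote this base by $\operatorname{lex}(\rho,w)$. He showed that it is unique, that it minimizes $\sum_e x(e)^2/w(e)$, and that it is the only base satisfying

$$x(A)=\rho(A)\quad\text{for every set }A=\{e\mid x(e)/w(e)\le\theta\}. \tag{1.1}$$

He also determined the weight vectors for which a given base stays optimal.

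In that problem the resources are fixed in advance. In a closed system, what an element receives is what it has to distribute. Suppose that $u$ can distribute each unit according to any base of a polymatroid $\rho_u$ with $\rho_u(E)=1$. A fair allocation then reproduces itself when

$$x=\operatorname{lex}\Big(\sum_{u\in E}x(u)\rho_u,\ w\Big). \tag{1.2}$$

For modular $\rho_u$ this is the equation for a stationary distribution of a Markov chain. The decomposition algorithm of [9] does not apply to (1.2), since the rank function is unknown until $x$ is known.

By (1.1), equation (1.2) describes a market. Trader $u$ sells good $u$ at price $x(u)$ and spends the proceeds on the goods with the lowest ratio of price to weight, as far as $\rho_u$ permits. The problem of [9] corresponds to fixed budgets (cf. [13]), while (1.2) is an exchange market, in which budgets depend on prices.

For exchange markets with gross substitutes, approximate equilibria can be computed in polynomial time [1], [2]. Strongly polynomial exact algorithms are known for Cobb–Douglas utilities, where the problem is a linear system [8], and for linear utilities, by the theorem of J. Garg and L. A. Végh [11]. Linear markets also contain the thin flows of dynamic traffic theory [19]. For spending-constraint utilities, [1] gives a weakly polynomial exact algorithm, and [18] a strongly polynomial one for fixed budgets. The algorithms of [11] and [18] make progress by identifying edges of an explicitly given network that carry money at equilibrium.

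The present paper gives an exact algorithm that needs no such network (Theorem 5.1). It treats gross-substitute traders with piecewise constant budget shares, given by the oracle and subject to the counting condition stated in Section 2. A trader may have exponentially many share vectors and, in the case of a valuated matroid, exponentially many switching ratios. Section 6 derives strongly polynomial algorithms for (1.2) and for connected markets of polymatroid and valuated-matroid traders.

Two ingredients are borrowed. The alternation of a price jump with a price ascent, and the two-variable approximation in Lemma 3.3, are due to Garg and Végh [11]. The ascent in Section 4 adapts that of R. Duan and K. Mehlhorn [7] (see also [1], [5]), with lexicographically optimal bases in place of balanced flows.

The measure of progress is new. We maintain a cone of price ratios containing an equilibrium, and the budget shares that are guaranteed inside it. Lemma 3.1 shows that equilibrium choices nearly clear the market at the budgets of any approximate equilibrium, however distant its prices are. This lets us freeze the budgets and compute a cut that raises a guaranteed share or lowers the dimension of the cone.

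## 2. Definitions and Preliminaries

Let $V$ be a set of $n\ge2$ goods. We write $\chi_v$ for a unit vector, $x(U)=\sum_{v\in U}x(v)$, and $x^+$ for the positive part of $x$. Price vectors are strictly positive. Quotients and logarithms of vectors are taken componentwise. A set $U$ is an *upper set* of a vector $r$ if $r(u)>r(v)$ whenever $u\in U$ and $v\notin U$.

A *base polytope* is a translate of the set of bases of a polymatroid. We use the following known facts.

**(P1)** For each ordering of $V$, a base polytope has a *greedy vertex*, which maximizes $x(U)$ for all initial segments $U$. Hence a point maximizes (minimizes) $\delta\cdot x$ if and only if it maximizes (minimizes) $x(U)$ for all upper sets $U$ of $\delta$. Base polytopes are closed under taking faces, Minkowski sums and aggregation of coordinates. A polytope is a base polytope if and only if each edge is parallel to some $\chi_u-\chi_v$. See [10].

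**(P2)** Given an oracle for greedy vertices, one can find the minimum-norm point of a base polytope in strongly polynomial time, and express it as a convex combination of at most $n$ greedy vertices [9], [12], [17].

**(P3)** Linear programs with at most two variables in each inequality can be solved in strongly polynomial time [4] (for feasibility, see [15]).

A *rule* is a function

$$h(\pi)=\min\{q\cdot\pi+c_q\mid q\in Q\}\qquad(\pi\in\mathbb R^V), \tag{2.1}$$

where $Q$ is a finite set of probability vectors on $V$. At prices $p$, a unit of utility costs $\exp h(\log p)$, and a minimizing $q$ gives the shares of the budget spent on the goods.

The *cell* of $q$ is the set where $q$ attains the minimum; we regard it in either of the coordinates $p$ and $\pi=\log p$. We keep in $Q$ only vectors with full-dimensional cells. The *demand* $D(p)$ is the convex hull of the vectors whose cells contain $p$. Thus

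$$D(p')\subseteq D(p)\quad\text{for all }p'\text{ sufficiently near }p. \tag{2.2}$$

Moreover, for small $t>0$ the demand at $\log p+t\delta$ is the face of $D(p)$ minimizing $\delta\cdot q$.

A *wall* is a common facet of two cells. A rule is *polymatroidal* if the two vectors at each wall differ by a multiple of some $\chi_u-\chi_v$. The wall then lies in a hyperplane $p(u)=\tau p(v)$, and we call $(u,v,\tau)$ and $(v,u,1/\tau)$ *switches*. The edges of the sets $D(p)$ correspond to the walls. So a rule is polymatroidal exactly when every $D(p)$ is a base polytope. Such functions $h$ are polyhedral L-concave in the terminology of [16].

**Lemma 2.1:** Consider a polymatroidal rule, prices $p,p'$ with $r=p'/p$, and $q\in D(p)$. There is $q'\in D(p')$ such that

$$q'-q\in\operatorname{cone}\{\chi_v-\chi_u\mid r(u)>r(v)\} \tag{2.3}$$

and $q'$ maximizes $q'(U)$ over $D(p')$ for all upper sets $U$ of $r$. The same holds with "minimizes" in place of "maximizes".

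(Proof) By convexity we may assume $q\in Q$. Put $\delta=\log r$; the case of constant $\delta$ is trivial. Fix a small $t>0$. By (P1), the demands at $\log p+(1-t)\delta$ and $\log p+(1+t)\delta$ are the two faces of $D(p')$ in question.

Choose a generic interior point $\pi$ of the cell of $q$, so near $\log p$ that the demands at $\pi+(1\mp t)\delta$ lie in those faces. The ray from $\pi$ in direction $\delta$ changes cells only by crossing walls transversally. At each crossing the share vector changes by a positive multiple of some $\chi_v-\chi_u$, and concavity of $h$ gives $\delta(u)>\delta(v)$. Adding these changes gives (2.3). Q.E.D.

**Remark 2.1:** Among rules (2.1), the polymatroidal ones are exactly those with gross substitutes, meaning that raising one price never lowers the share of another good at prices where demand is unique. One direction is Lemma 2.1. Conversely, suppose the difference at a wall has at least three nonzero components. Two of them have the same sign, and crossing the wall by raising the price of one of these goods lowers the share of the other.

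A rule is accessed through an *oracle*. Given $p$ and an ordering of $V$, it returns the greedy vertex of $D(p)$, together with inequalities $p(u)\le\tau p(v)$ describing the cell of that vertex. The second part of the answer is sensitivity information of the kind studied in [9, Section 4]. A polymatroidal rule is *$N$-bounded* if

- (a) it has at most $N$ switches, or
- (b) for some integer $N'\le N$, all components of all vectors in $Q$ are multiples of $1/N'$.

A *market* has traders $i=1,\dots,m$ with polymatroidal rules, demands $D_i$, and nonzero endowments $a_i\in\mathbb R_+^V$ satisfying $\sum_i a_i(v)=1$ for all $v$. The budget of trader $i$ is $b_i(p)=a_i\cdot p$. Prices $p$ form an *equilibrium* if

$$p=\sum_i b_i(p)q_i\quad\text{for some }q_i\in D_i(p). \tag{2.4}$$

Put $\bar q_i(u)=\max\{q(u)\mid q\in Q_i\}$ and $\mu(v,u)=\sum_i a_i(v)\bar q_i(u)$. The market is *connected* if the arcs $(v,u)$ with $\mu(v,u)>0$ form a strongly connected graph on $V$. For $\Omega\ge1$, let

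$$K_\Omega=\{p>0\mid p(u)\le\Omega p(v)\ \ (u,v\in V)\}.$$

**Lemma 2.2:** Suppose the market is connected, and let $W\ge1$ bound all switch ratios $\tau$. Let $\mu$ be the least positive $\mu(v,u)$, and put $\Gamma=2\max\{W,n/\mu\}$ and $\Omega=\Gamma^{n-1}$. Then $K_\Omega$ contains an equilibrium. Given $W$, we can compute $\Omega$ with $mn$ oracle calls.

(Proof) Suppose every price outside a set $Z$ exceeds $W$ times every price in $Z$. Raising the outside prices by a common factor then meets no wall between $Z$ and its complement. So every demanded vector already maximizes $q(Z)$ over $Q_i$. In particular, one call gives $\bar q_i(u)$.

The correspondence $\log p\mapsto\sum_i b_i(p)D_i(p)-p$ is upper semicontinuous with compact convex values, and its vectors sum to zero. By the variational-inequality form of Kakutani's theorem, applied on $\{\pi\in\log K_\Omega\mid\pi(V)=0\}$, at some $p\in K_\Omega$ it has a value

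$$z\in\operatorname{cone}\{\chi_u-\chi_v\mid p(u)=\Omega p(v)\}.$$

Suppose $z\ne0$. Then two consecutive prices have ratio at least $\Gamma$, and the set $Z$ of goods below this gap has $z(Z)<0$. Some arc $(v,u)$ enters $Z$. By the first paragraph, the spending on $Z$ is at least $\mu p(v)>p(Z)$, a contradiction. Q.E.D.

## 3. Cones Containing an Equilibrium

A *price cone* is a nonempty subset $K$ of some $K_\Omega$ defined by inequalities $p(u)\le\tau p(v)$. Put $\kappa(u,v)=\max_{p\in K}p(u)/p(v)$. These numbers are found by a multiplicative shortest-path computation.

The *blocks* of $K$ are the classes of the relation $\kappa(u,v)\kappa(v,u)=1$. Price ratios within a block are constant on $K$. A pair $(u,v)$ is *tight* at $p$ if $p(u)=\kappa(u,v)p(v)$. The relative interior $K^\circ$ consists of the points at which no pair from different blocks is tight.

For $p\in K$ and a positive budget vector $b$, define

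$$X_K(b,p)=\sum_i b_iD_i(p)+\operatorname{cone}\{\chi_v-\chi_u\mid (u,v)\text{ is tight at }p\}. \tag{3.1}$$

The second term lets money leave a good whose relative price cannot rise. For $p,p'\in K$ and every upper set $U$ of $p'/p$,

$$x'(U)\le x(U)\qquad(x\in X_K(b,p),\ x'\in X_K(b,p')). \tag{3.2}$$

For the first term of (3.1) this follows from Lemma 2.1. For the second, put $r=p'/p$. A pair tight at $p$ has $r(u)\le r(v)$, so it contributes nonnegatively to $x(U)$. A pair tight at $p'$ has $r(u)\ge r(v)$, so it contributes nonpositively to $x'(U)$.

The *error* of $p\in K$ is

$$\Delta_K(p)=\min\{(x-p)^+(V)\mid x\in X_K(b(p),p)\}.$$

**Lemma 3.1:** Let $K$ contain an equilibrium $p^*$, with share vectors $q_i^*$. Let $p\in K$, $\Delta=\Delta_K(p)$ and $x^*=\sum_i b_i(p)q_i^*$. Then

- (i) $\|x^*-p\|_\infty\le\Delta$;
- (ii) some $x'\in\sum_i b_i(p)D_i(p)$ satisfies $\|x'-p\|_\infty\le2\Delta$.

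In particular, if $\Delta=0$, then $p$ is an equilibrium.

(Proof) Let $x$ attain $\Delta$. Put $r=p^*/p$ and $f(u,v)=p(u)\sum_i a_i(u)q_i^*(v)$. The flow $f$ has outflow $p(v)$ and inflow $x^*(v)$ at $v$. By (2.4), the flow $r(u)f(u,v)$ is a circulation.

Let $U$ be an upper set of $r$, and let $\alpha>0$ satisfy $r\ge\alpha$ on $U$ and $r\le\alpha$ off $U$. From the net inflow of $f$ into $U$, subtract $1/\alpha$ times that of the circulation. This gives

$$x^*(U)-p(U)=\sum f(u,v)\,\big|1-r(u)/\alpha\big|, \tag{3.3}$$

where the sum is over the pairs entering or leaving $U$. Together with (3.2), it yields

$$p(U)\le x^*(U)\le x(U)\le p(U)+\Delta. \tag{3.4}$$

Conservation at a single good $v$ gives

$$x^*(v)-p(v)=\sum_u f(u,v)\big(1-r(u)/r(v)\big).$$

Take $\alpha=r(v)$. The positive terms of this sum occur in (3.3) for $U=\{r\ge\alpha\}$. The absolute values of its negative terms occur in (3.3) for $U=\{r>\alpha\}$. Each group therefore totals at most $\Delta$, which proves (i).

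Next apply Lemma 2.1 from $p^*$ to $p$. It gives $q_i'\in D_i(p)$ that minimizes $q_i'(U)$ for all upper sets $U$ of $r$ and arises from $q_i^*$ by transfers toward strictly larger $r$. Put $x'=\sum_i b_i(p)q_i'$. The cone term of $x$ is nonnegative on $U$, so $x'(U)\le x(U)$.

By (3.4), the transfers leading from $x^*$ to $x'$ carry at most $\Delta$ into any upper set. All transfers into $v$ enter $\{r\ge r(v)\}$, and all transfers out of $v$ enter $\{r>r(v)\}$. Thus $\|x'-x^*\|_\infty\le\Delta$, and (ii) follows. Q.E.D.

For a block $B$, choose $v\in B$ and define the *corner* $c^B$ by $c^B(u)=1/\kappa(v,u)$. It lies in $K$, and $c^B(v')/c^B(u)=\kappa(v',u)$ for all $v'\in B$ and $u\in V$. The *guaranteed share* of $B$ for trader $i$ is

$$\ell_i(B)=\max\{q(B)\mid q\in D_i(c^B)\}.$$

It is found by one oracle call.

**Lemma 3.2:** If $p\in K^\circ$ and $q\in D_i(p)$, then $q(B)\ge\ell_i(B)$, with equality when $p$ is sufficiently near $c^B$. For every $p\in K$, some $q\in D_i(p)$ has $q(B)\ge\ell_i(B)$ for all blocks $B$. In particular, $\sum_B\ell_i(B)\le1$.

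(Proof) For $p\in K^\circ$, the vector $c^B/p$ attains its maximum exactly on $B$. Lemma 2.1 gives the inequality. The other assertions follow from (2.2), since $K^\circ$ is dense in $K$. Q.E.D.

The part of the value of $B$ not covered by guaranteed spending is

$$\varphi_B(p)=p(B)-\sum_i b_i(p)\ell_i(B).$$

Choose the vectors $q$ of Lemma 3.2, and spread the excess evenly within each block, as the cone term of (3.1) allows. Since the excesses sum to zero, we obtain

$$\Delta_K(p)\le\sum_B\varphi_B(p)^+\qquad(p\in K). \tag{3.5}$$

The next lemma is the approximation of [11] in the form we need.

**Lemma 3.3:** In strongly polynomial time we can find either $p\in K$ with $\Delta_K(p)=0$, or $\bar p\in K$ such that $\Delta_K(\bar p)\le n^3$ and

$$p\le\lambda\bar p\quad\text{whenever }p\in K,\ \lambda>0\text{ and }\varphi_B(p)\le\lambda\text{ for all }B. \tag{3.6}$$

(Proof) Let there be $k$ blocks, and use the coordinates $s_B=p(B)$ on $K\cup\{0\}$. Then $\varphi=(I-A)s$, where $A\ge0$ has column sums at most one by Lemma 3.2. Let $P$ be the subset of $K\cup\{0\}$ on which $\varphi\le\mathbf 1$. On $P$ the components of $\varphi$ have a nonnegative sum. Hence their positive parts and their negative parts each total at most $k$.

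Fix a block $B$. Draw an arc $j\to l$ when $A_{lj}>0$, and let $J$ consist of the other blocks from which $B$ is reachable. The rows of $A$ indexed by $J\cup\{B\}$ vanish outside the columns $J\cup\{B\}$. Since $B$ is reachable from all of $J$, the matrix $G=(I-A_{JJ})^{-1}=\sum_t A_{JJ}^t$ exists and is nonnegative.

Put $d=GA_{JB}$ and $H=\operatorname{diag}(A_{Bj})_{j\in J}\,G$. The column sums of $H$ are at most one, because $A_{BJ}\le\mathbf 1^{\mathsf T}(I-A_{JJ})$. Define

$$L_j(s)=A_{Bj}(d_js_B-s_j)\quad(j\in J),\qquad L_B(s)=(1-A_{BB}-A_{BJ}d)\,s_B.$$

From $s_J=ds_B+G\varphi_J$ we get

$$L_j=-(H\varphi_J)_j,\qquad L_B=\varphi_B+\mathbf 1^{\mathsf T}H\varphi_J.$$

So each of these at most $k$ forms is at most $k$ on $P$, and their sum is $\varphi_B$.

Let $P'$ be the subset of $K\cup\{0\}$ on which all these forms, for all $B$, are at most $k$. Then $P\subseteq P'\subseteq k^2P$. Every inequality defining $P'$ has at most two variables and at most one positive coefficient. In particular, $P'$ is closed under componentwise maximum.

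By (P3) we find either a nonzero recession direction of $P'$ or its greatest element $\bar p$. A recession direction lies in $K$ and has $\varphi\le0$, so its error is zero by (3.5). The greatest element dominates $P$, which gives (3.6). It has $\varphi\le k^2\mathbf 1$, so its error is at most $n^3$. Q.E.D.

## 4. Price Adjustment by Lexicographically Optimal Bases

We adjust $p\in K$ so as to bring $X_K(b,p)$ close to a target $y$ with $y(V)=\sum_i b_i$. There are two modes.

- In the *exchange mode*, $b=b(p)$ and $y=p$ move with the prices.
- In the *frozen mode*, $b$ and $y$ are fixed.

Let $z$ be the minimum-norm point of $X_K(b,p)-y$. If the multipliers of the cone in (3.1) are bounded by a large number $\Lambda$, this set becomes a base polytope containing $z$. After translation by a multiple of $\mathbf 1$, the point $z$ is its lexicographically optimal base for uniform weights. Applying (1.1) for all large $\Lambda$, we see that for every $\theta$

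$$z\text{ minimizes }z'(S)\text{ over }z'\in X_K(b,p)-y,\quad\text{where }S=\{v\mid z(v)>\theta\}. \tag{4.1}$$

Consequently $z$ minimizes $\sum_v(z(v)-\theta)^+$ for every $\theta$. Taking $\theta=0$, and integrating over $\theta\ge0$, shows that it minimizes both

$$\Delta=z^+(V)\qquad\text{and}\qquad\Psi=\sum_v z^+(v)^2 .$$

In the exchange mode $\Delta=\Delta_K(p)$.

Since $z$ also minimizes the $\ell_1$-norm, and the multipliers can be taken acyclic, $\Lambda=2(\sum_i b_i+\|y\|_1)$ is large enough. Thus (P2) computes $z$, together with a representation of $z+y$ by tight pairs and at most $n$ vertices of each $D_i(p)$.

Put $\varepsilon=1/(12n^3)$. Suppose $z\ne0$, and let $g=\max_v z(v)/n$. There is a $\theta\ge0$ such that $S=\{v\mid z(v)>\theta\}$ is nonempty and $z\ge\theta+g$ on $S$. Its complement $\bar S$ is nonempty as well. Write

$$z+y=\sum_i b_iq_i+d$$

as in (3.1). Property (4.1) has three consequences.

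- Each $q_i$ maximizes $q(\bar S)$ over $D_i(p)$.
- No pair in $S\times\bar S$ is tight.
- We have $d=d_S+d_{\bar S}$, where the two terms use only pairs inside $S$ and inside $\bar S$, respectively.

Let $p^\alpha$ arise from $p$ by multiplying the prices in $S$ by $\alpha\ge1$, and let $b^\alpha$ be the budgets at $p^\alpha$ in the current mode. The largest $\alpha$ with $p^\alpha\in K$ is a finite number $\alpha_K>1$. Put $\bar\alpha=\min\{\alpha_K,1+\varepsilon\}$ in the exchange mode and $\bar\alpha=\alpha_K$ in the frozen mode. Define

$$t(\alpha)=\sum_i b_i^\alpha\max_{q\in D_i(p^\alpha)}q(\bar S)-\sum_i b_iq_i(\bar S).$$

This function is nondecreasing, right-continuous and piecewise affine, and $t(1)=0$. Its left limit is obtained by replacing max with min.

A *step* replaces $p$ by $p^\alpha$, where $\alpha$ is the least number in $(1,\bar\alpha]$ with $t(\alpha)\ge g/2$, or $\alpha=\bar\alpha$ if there is none. It is a *balancing step* if $t(\alpha)\ge g/2$ or $\alpha=\alpha_K$. Otherwise it is a *price step*, which occurs only in the exchange mode and has $\alpha=1+\varepsilon$.

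For an $N$-bounded rule, the maximum in $t(\alpha)$ jumps at most $N$ times. The next jump is found from the cell of a greedy vertex for an ordering that begins with $\bar S$. So $\alpha$ can be computed with $O(mN)$ oracle calls.

**Lemma 4.1:** A step does not increase $\Delta$. A balancing step multiplies $\Psi$ by at most $1-3\varepsilon$, and a price step by at most $1+3\varepsilon$.

(Proof) Put $\beta=\alpha$ in the exchange mode and $\beta=1$ in the frozen mode. Then $b\le b^\alpha\le\beta b$, and the target is multiplied by $\beta$ on $S$.

By Lemma 2.1 and convexity, there are $q_i'\in D_i(p^\alpha)$ with $q_i'\le q_i$ on $S$ and $q_i'\ge q_i$ on $\bar S$. Moreover, $q_i'(\bar S)$ can be any value attained on $D_i(p^\alpha)$. The vector

$$\sum_i b_i^\alpha q_i'+\beta d_S+d_{\bar S}$$

lies in $X_K(b^\alpha,p^\alpha)$. Its excess $z'$ over the new target satisfies $z'\le\beta z$ on $S$ and $z'\ge z$ on $\bar S$.

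Put $t=z'(\bar S)-z(\bar S)$. In a price step $t<g/2$. In a balancing step we can arrange $t=g/2$, either by the choice of the $q_i'$ or by a transfer along a newly tight pair in $S\times\bar S$.

Let $s=\beta z(S)-z'(S)=t+(\beta-1)z(S)$. As $z(S)\le n^2g$, we have $t\le s\le g$. Hence $z'\ge0$ on $S$. The sum of positive parts therefore falls by $t$ on $S$ and rises by at most $t$ on $\bar S$. Furthermore,

$$\sum_v z'^+(v)^2\le\beta^2\Psi-2(\theta+g)s+s^2+2\theta t+t^2\le\beta^2\Psi-2gt+2t^2 .$$

The right side is at most $\beta^2\Psi\le(1+3\varepsilon)\Psi$. For $t=g/2$ it equals $\beta^2\Psi-g^2/2$, and $g^2/2\ge\Psi/(2n^3)=6\varepsilon\Psi$. The new minimum-norm point is at least as good as $z'$ in both measures. Q.E.D.

To keep the numbers short, every step is followed by a *rounding*. At the new prices $p$, compute $z$ and its representation. Consider the linear conditions

$$\tilde p\in K,\qquad\tilde p\text{ lies in the cell of each vertex used},\qquad\text{each tight pair stays tight}. \tag{4.2}$$

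In the frozen mode, normalize one price to $1$ and move to a vertex of (4.2). The vector $z$ remains available, so $\Delta$ and $\Psi$ do not increase.

In the exchange mode we start from the vector $\bar p$ of Lemma 3.3. Let $T=Cn^4\lceil\log_2n\rceil$ for a sufficiently large absolute integer $C$, and let $\eta=1/(8n^2T)$. Introduce nonnegative variables $f_{iq}$ for the vertices used and $\lambda_{uv}$ for the tight pairs. Add to (4.2) the conditions

$$\sum_q f_{iq}=b_i(\tilde p),\qquad\sum_{i,q}f_{iq}\,q+\sum_{u,v}\lambda_{uv}(\chi_v-\chi_u)-\tilde p\le\lceil z^+\rceil_\eta,\qquad\tilde p/\bar p\ge\lfloor p/\bar p\rfloor_\eta, \tag{4.3}$$

where the brackets round to multiples of $\eta$. Move to a vertex of this system. This raises $\Delta$ by at most $n\eta$, raises $\sqrt\Psi$ by at most $\sqrt n\,\eta$, and lowers each $p(v)/\bar p(v)$ by at most $\eta$.

In both modes a feasible point is known. A vertex is therefore found in strongly polynomial time by Gaussian elimination.

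**Lemma 4.2:** Starting from $\bar p$ in the exchange mode, within $T$ steps we reach prices $p$ such that

$$\Delta_K(p)=0\qquad\text{or}\qquad\varphi_B(p)>2n\Delta_K(p)\ \text{ for some block }B. \tag{4.4}$$

(Proof) During the first $T$ steps we have $\Delta\le n^3+Tn\eta\le2n^3$ and $p\ge\bar p/2$. While (4.4) fails, (3.6) gives $p\le2n\Delta\bar p$. Hence

$$p\le4n^4\bar p,\qquad\Delta\ge\frac1{4n},\qquad\Psi\ge\frac1{16n^3}.$$

In particular, the numbers to be rounded in (4.3) are polynomially bounded, and binary search rounds them.

Suppose (4.4) fails throughout $T$ steps, of which $T_1$ are price steps and $T_2$ are balancing steps. A rounding multiplies each price by at least $1-2\eta$, and multiplies $\sqrt\Psi$ by at most $(1-4n^2\eta)^{-1}$. All roundings together thus lose at most a factor $2$ in each price and gain at most a factor $4$ in $\Psi$. Considering the product of the prices, and then $\Psi$, we obtain

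$$(1+\varepsilon)^{T_1}\le(8n^4)^n,\qquad\frac1{16n^3}\le4n^6e^{3\varepsilon(T_1-T_2)}.$$

So $T_1+T_2=O(n^4\log n)$, with a constant independent of $C$. This is a contradiction for large $C$. Q.E.D.

## 5. Algorithm for Finding an Equilibrium

Suppose we are given $\Omega$ such that $K_\Omega$ contains an equilibrium.

**Algorithm**

**1°** Put $K:=K_\Omega$.

**2°** Compute the blocks and guaranteed shares of $K$, and apply Lemma 3.3. If it gives prices of error zero, output them and stop.

**3°** Starting from $\bar p$, adjust the prices in $K$ in the exchange mode until (4.4) holds. Let $p$ be the result, and put $\Delta_0:=\Delta_K(p)$. If $\Delta_0=0$, output $p$ and stop. Otherwise choose a block $B$ with $\varphi_B(p)>2n\Delta_0$ and a good $v\in B$.

**4°** Let $\hat K\supseteq K$ be the subset of $K_\Omega$ on which the ratios within each block of $K$ have their fixed values. Put

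$$b:=b(p),\qquad y:=p+2\Delta_0\mathbf 1-2n\Delta_0\chi_v .$$

Starting from $p$, adjust the prices in $\hat K$ in the frozen mode until $\Delta<\Delta_0$. Apply the rounding even if no step is needed. Call the result $\hat p$.

**5°** Replace $K$ by

$$K':=\{p'\in K\mid p'(v)/p'(u)\le\hat p(v)/\hat p(u)\ \ (u\in V)\}$$

and return to 2°.

One pass through 2°–5° is a *phase*. Step 4° uses $\hat K$ so that the lengths of the numbers in successive cuts do not accumulate.

**Lemma 5.1:** Suppose $K$ contains an equilibrium $p^*$. Then 4° takes $O(n^3\log n)$ steps, and $p^*\in K'$. If $K'$ has the same blocks as $K$, then no guaranteed share decreases, and $\ell_i(B)$ increases for some $i$.

(Proof) By Lemma 3.1(ii), we have $\Psi\le9n^3\Delta_0^2$ at the start of 4°. All its steps are balancing, and $\Psi\ge\Delta_0^2/n$ until it stops. Lemma 4.1 gives the bound on the number of steps.

At the end, some $\hat x\in X_{\hat K}(b,\hat p)$ satisfies $\|\hat x-y\|_\infty<\Delta_0$. With $x^*$ as in Lemma 3.1, it follows that

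$$\hat x(u)>p(u)+\Delta_0\ge x^*(u)\quad(u\ne v),\qquad\hat x(B)>p(B)-2n\Delta_0. \tag{5.1}$$

Let $U=\{u\mid\hat p(u)/p^*(u)>\hat p(v)/p^*(v)\}$. By (3.2) for $\hat K$, we have $\hat x(U)\le x^*(U)$. Since $v\notin U$, (5.1) forces $U=\emptyset$. This says that $p^*\in K'$.

Suppose the blocks are unchanged, and let $\ell_i'$ be the guaranteed shares of $K'$. Since $K'^\circ\subseteq K^\circ$, Lemma 3.2 gives $\ell_i'\ge\ell_i$.

Take $p'\in K'^\circ$ near the corner of $K'$ for $B$. The vector $\hat p/p'$ is constant on $B$. By the definition of $K'$, it is strictly smaller off $B$. So (3.2), Lemma 3.2 and (5.1) give

$$\sum_i b_i\ell_i'(B)\ge\hat x(B)>p(B)-2n\Delta_0>\sum_i b_i\ell_i(B).$$

Hence some $\ell_i(B)$ has increased. Q.E.D.

**Theorem 5.1:** Consider a market with $n$ goods and $m$ traders whose rules are polymatroidal, $N$-bounded and given by oracles. Let $\Omega$ be given such that $K_\Omega$ contains an equilibrium. Then the algorithm finds an exact equilibrium in at most $n+mnN$ phases, each with $O(n^4\log n)$ steps.

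The numbers of arithmetic operations, comparisons and oracle calls are polynomial in $n,m,N$. For rational data, all numbers have length polynomial in $n$, $m$ and the maximum length of $\Omega$, an endowment or an oracle answer.

(Proof) Fix an equilibrium $p^*\in K_\Omega$. It stays in $K$ by Lemma 5.1, so the output is an equilibrium by Lemma 3.1. The vectors $q_i$ of (2.4) are then obtained by applying (P2) to $\sum_i b_i(p)D_i(p)-p$.

*Number of phases.* Blocks can only merge, and this happens in at most $n-1$ phases. Charge every other phase except the last to a trader $i$ for which $\ell_i(B)$ increases.

If the rule of $i$ satisfies (b), then $\sum_B\ell_i(B)$ rises by at least $1/N$. This sum lies in $[0,1]$. So $i$ is charged at most $N$ times for each of the at most $n$ partitions into blocks.

Suppose the rule satisfies (a). Take points of $K^\circ$ and $K'^\circ$ near the respective corners for $B$. For $v\in B$ and $u\notin B$, their price ratios lie just below $\kappa(v,u)$ and $\kappa'(v,u)$. We take them so near that no switch ratio lies in either intervening half-open interval.

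By Lemma 3.2, the share of $B$ differs at the two points. Hence a generic segment between nearby points crosses a wall between $B$ and its complement. Its switch $(v,u,\tau)$ satisfies

$$\kappa'(v,u)\le\tau<\kappa(v,u). \tag{5.2}$$

Since $\kappa$ never increases, a switch satisfies (5.2) in at most one phase. So $i$ is charged at most $N$ times.

The bounds on steps and operations now follow from Lemmas 3.3, 4.2 and 5.1 and the implementation in Section 4.

*Lengths of numbers.* We may choose $p^*$ of polynomial length. Indeed, write each $q_i^*$ with at most $n$ vertices. The equilibria in $K_\Omega$ that lie in the cells of these vertices and use only them are described by a linear system in the prices and the amounts $f_{iq}$. Normalize one price and take a vertex of that system.

The fixed ratios within blocks are always ratios of components of $p^*$, so their lengths have one polynomial bound. A rounded vector in 4° is a vertex of a system built only from these ratios, $\Omega$ and oracle answers. Thus all cuts in 5° have one polynomial bound on their lengths. So do the numbers $\kappa(u,v)$, each of which is a product of at most $n-1$ defining ratios.

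It follows that $\bar p$, the vertices of (4.2)–(4.3), and the data $b,y$ of 4° have polynomial length, independently of the number of earlier steps and phases. Every other number arises from these by a single step or a single call of a strongly polynomial subroutine. Q.E.D.

**Remark 5.1:** The argument for (5.2) applies to every polymatroidal rule. Hence the number of phases is also at most $n$ plus the number of distinct switches in the whole market.

## 6. Polymatroids, Valuated Matroids and Stationary Bases

A *polymatroid trader* has a polymatroid $(E,\rho)$ with $\rho(E)=1$, given by a rank oracle, a weight vector $w$, and a map $\gamma:E\to V$. It chooses a base $y$ minimizing

$$\sum_e y(e)\log\big(p(\gamma(e))/w(e)\big)$$

and spends the share $y(\gamma^{-1}(v))$ of its budget on $v$. If $\rho$ equals one on all nonempty sets, the utility is linear. Modular $\rho$ gives Cobb–Douglas utilities, and truncated modular $\rho$ gives spending constraints on budget shares.

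A *valuated-matroid trader* has a matroid of rank $k\ge1$ on $E$, a map $\gamma:E\to V$, and positive values $\omega(F)$ on the bases such that $\log\omega$ is a valuation [6], [16]. It chooses a base $F$ maximizing $\omega(F)/\prod_{e\in F}p(\gamma(e))$ and spends $1/k$ of its budget through each element of $F$. We assume a value oracle, one known base, and a known upper bound on the ratios $\omega(F)/\omega(F')$.

**Theorem 6.1:** Every connected market whose traders are of these two kinds has an equilibrium, and one can be found in strongly polynomial time.

(Proof) The optimal bases of a polymatroid trader form a face of its base polytope, so its rule is polymatroidal. To answer an oracle call, sort $E$ by $c(e)=p(\gamma(e))/w(e)$, break ties by the given ordering of the goods, and take the greedy base $y$.

This base is optimal exactly when $c(e)\le c(e')$ for all $e\in\operatorname{dep}(y,e')$, where dep is the dependence function of [9]. The dependence sets are computable in strongly polynomial time [10], [12]. These inequalities describe the cell of the share vector $q$: the cost of $y$ and the piece $q\cdot\pi+c_q$ have the same gradient and agree at $\log p$, so they coincide. All switch ratios are of the form $w(e)/w(e')$. Hence (a) holds with $N=|E|^2$.

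For a valuated matroid, the optimal bases form a matroid, they are found greedily, and a base is optimal exactly when no single exchange improves it [6], [16]. So the rule is polymatroidal, and the exchange inequalities describe the cells. Condition (b) holds with $N=k$.

Neither oracle needs logarithms. In both cases a bound $W$ on the switch ratios is known. Apply Lemma 2.2 and Theorem 5.1. Q.E.D.

We now return to (1.2).

**Theorem 6.2:** Let $w$ be a weight vector on a set $E$ of $n$ elements, and let polymatroids $(E,\rho_u)$ $(u\in E)$ be given by rank oracles.

(i) If $\rho_u(E)=1$ for all $u$, then (1.2) has a nonzero solution $x\ge0$.

(ii) If $\rho_u(E)<1$ for all $u$, then for any further polymatroid $(E,\rho_0)$ there is a solution $x\ge0$ of

$$x=\operatorname{lex}\Big(\rho_0+\sum_{u\in E}x(u)\rho_u,\ w\Big). \tag{6.1}$$

In both cases a solution can be found in strongly polynomial time, with $O(n^6\log n)$ computations of ordinary lexicographically optimal bases.

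(Proof) (i) Draw an arc $u\to v$ when $\rho_u(\{v\})>0$. Let $V$ be a strongly connected component with no leaving arc, and put $x=0$ off $V$. Then $\rho_u(V)=1$ for $u\in V$. The case $|V|=1$ is trivial.

Otherwise let trader $u\in V$ own good $u$ and use $\rho_u$ and $w$, with $\gamma$ the identity. This market is connected. Let $x$ on $V$ be an equilibrium, so that $x=\sum_u x(u)q_u$. By (P1), each $q_u$ satisfies $q_u(A)=\rho_u(A)$ on every set $A=\{e\mid x(e)/w(e)\le\theta\}$. Hence $x$ is a base of $\sum_u x(u)\rho_u$ satisfying (1.1).

All switches have the form $(u,v,w(u)/w(v))$. By Remark 5.1 there are $O(n^2)$ phases, which gives the stated count.

(ii) If $\rho_0(E)=0$, take $x=0$. Otherwise add an element $0$ of weight one. Extend each $\rho_u$ by a direct summand of rank $1-\rho_u(E)$ on the new element. Attach to the new element the rank function $A\mapsto\rho_0(A\cap E)/\rho_0(E)$.

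A solution from (i) has $x(0)=\sum_{u\in E}x(u)(1-\rho_u(E))$, which is positive because $x\ne0$. Scale it so that $x(0)=\rho_0(E)$. Its restriction to $E$ solves (6.1). Q.E.D.

The problem of [9] is the case of (ii) in which $\rho_u=0$ for all $u\in E$. The next theorem shows what removing the bound on the total ranks would entail.

**Theorem 6.3:** Suppose (6.1) can be solved in polynomial time when the ranks $\rho_u(E)$ are unrestricted, even if only for instances that have a unique solution and consist of direct sums of two-element polymatroids. Then simple stochastic games can be solved in polynomial time.

(Proof) By the reduction to stopping games [3], it suffices to solve systems of the following form to accuracy $2^{-L}$, in time polynomial in $L$ and the input length:

$$y_j=\operatorname{opt}_j\{A_j(y),B_j(y)\}\qquad(j=1,\dots,k).$$

Here $\operatorname{opt}_j$ is max or min. The functions $A_j,B_j$ are affine with nonnegative coefficients and map $[0,1]^k$ into $[0,1]$. The linear coefficients of each sum to at most a given $\lambda<1$.

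Put $\delta=(1-\lambda)2^{-L}$. Let $\delta_j=\delta$ for a max equation and $\delta_j=1-\delta$ for a min equation. For each $j$ take elements $e_j,f_j$ of weights $\delta_j,1-\delta_j$. Let $y_j$ denote $x(e_j)/w(e_j)$ for a max equation and $x(f_j)/w(f_j)$ for a min equation. On $\{e_j,f_j\}$ define

$$\rho(\{f_j\})=(1-\delta_j)B_j(y),\qquad\rho(\{e_j\})=\rho(\{e_j,f_j\})=C_j(y):=\delta_jA_j(y)+(1-\delta_j)B_j(y).$$

The direct sum of these rank functions has the form required in (6.1). Its lexicographically optimal base has ratio $\max\{A_j,C_j\}$ at $e_j$ and ratio $\min\{B_j,C_j\}$ at $f_j$.

Thus the solutions of (6.1) correspond one to one to the fixed points of a map in $y$ that is a $\lambda$-contraction in the maximum norm. This map preserves $[0,1]^k$ and differs there from the original system by at most $\delta$. Its fixed point is unique and lies within $\delta/(1-\lambda)=2^{-L}$ of the required solution. Q.E.D.

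**Remark 6.1:** Theorem 5.1 is polynomial in $N$, and we do not know whether $N$ can be replaced by $\log N$. It makes no claim for gross-substitute demands whose budget shares vary continuously with the prices.
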